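# Sieving without Learning: The Natarajan Dimension Characterizes the Detection of Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample sieve divides a noisy dataset into clean and corrupted examples. The usual route to such a division is to learn an accurate classifier first. We show that sieving is strictly easier than learning, and we determine when it is possible and how accurate it can be.

Suppose that $N$ clean labels come from a class of Natarajan dimension $d$. Suppose also that they are corrupted independently, in an unknown instance-dependent way, and that each clean label remains more likely than any single wrong label by a gap $\gamma$. We prove that every largest subset the class can fit differs from the clean set in
$$O\Big(\frac{d}{\gamma^2}\log\big(2+N\gamma^2/d\big)\Big)$$
examples in expectation. The bound is minimax optimal and does not depend on the number of classes, which may be infinite. The sieve uses no noise rates.

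It follows that corrupted labels can be *detected* if and only if the Natarajan dimension is finite, whereas they can be *corrected* if and only if the DS dimension is finite. In particular, some classes can be sieved with $O(\log N)$ mistakes although they cannot be learned even from clean data.

## 1 Introduction

Annotation errors depend on the example being annotated, and their rates are rarely known. A popular response is sample selection: find the wrong labels, set them aside, and train on the rest (Han et al., 2018; J. Cheng et al., 2020).

H. Cheng et al. (2021) isolated the first step as a task of its own, the *sample sieve*. They sought an exact division of a multi-class dataset under instance-dependent noise, without estimating noise rates. Their method, CORES², comes with a guarantee for infinite model capacity and sufficiently many examples. The argument first obtains the Bayes optimal classifier and then reads the division from its predictions.

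This leaves three basic questions. For which model classes can a dataset be sieved? How many mistakes are unavoidable on $N$ examples? Is it necessary to learn the classifier at all? With two classes the last question is empty, since rejecting one label determines the other. With many classes, a sieve only has to check a proposed label, while a classifier has to produce one.

We answer all three questions. Our contributions are as follows.

1. We bound how much label noise a class can memorize in terms of its Natarajan dimension alone, even when uniform convergence fails (Theorem 1).
2. We deduce a finite-sample guarantee for a parameter-free sieve. It degrades gradually when some examples are uninformative or the model is misspecified (Theorem 2).
3. We prove a matching lower bound. For every nontrivial class, the optimal number of mistakes grows as $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$, and the same sieve attains this order (Theorems 3 and 4).
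4. We show that detection, correction, and detection under coordinated errors are characterized by the Natarajan, DS and graph dimensions, respectively (Theorem 5). This separates sieving from learning (Corollary 2).

**Other related works.** For two classes, our rate is the classical one of Massart and Nédélec (2006). For $K$ classes, counting labelings gives $O(d\log(NK)/\gamma^2)$ mistakes. Learning guarantees that are free of $K$ necessarily involve the DS dimension (Daniely and Shalev-Shwartz, 2014; Cohen et al., 2025; Pabbaraju, 2026). That dimension can be infinite when $d=1$ (Brukhim et al., 2022). To our knowledge, no nontrivial detection guarantee was known for such classes. Appendix A gives a fuller account, including the origins of our tools.

## 2 The Maximum-Agreement Sample Sieve

Fix features $x_1,\dots,x_N\in\mathcal X$ and clean labels $y_1,\dots,y_N\in\mathcal Y$. The label set has at least two elements and may be infinite. The noisy labels $\tilde y_1,\dots,\tilde y_N$ are independent, and $\tilde y_n$ has an arbitrary discrete distribution $p_n$. In transition-matrix notation, $p_n(j)=T_{y_nj}(x_n)$. Our upper bounds apply to i.i.d. samples by conditioning on the features and clean labels.

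The *clean set* and the *gap* of example $n$ are
$$A^*:=\{n:\tilde y_n=y_n\},\qquad \gamma_n:=p_n(y_n)-\max_{j\ne y_n}p_n(j).$$
The informativeness assumption of H. Cheng et al. is $\gamma_n>0$. It allows most labels to be wrong. A *sieve* sees $(x_n,\tilde y_n)_{n\in[N]}$ and returns a set $\hat A\subseteq[N]$. Its number of *mistakes* is $|\hat A\triangle A^*|$, which counts both corrupted examples kept and clean examples discarded.

Let $\mathcal H$ be a nonempty class of functions $\mathcal X\to\mathcal Y$. Its *Natarajan dimension* is the largest size of a set of features, each given two distinct labels, such that $\mathcal H$ realizes every way of choosing one of the two labels at each feature (Natarajan, 1989).

Logarithms are natural unless a base is shown. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

### 2.1 Definition

Call $A\subseteq[N]$ *consistent* if some $h\in\mathcal H$ satisfies $h(x_n)=\tilde y_n$ for all $n\in A$.

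> **Maximum-agreement sieve.** Return any largest consistent set $\hat A$.

### 2.2 Relation to Confidence Regularization

The threshold in the CORES² objective contains a frozen copy of the confidence regularizer. Hence the value of that objective is
$$\sum_n v_n\Big[\ell(f(x_n),\tilde y_n)-\frac1K\sum_{j}\ell(f(x_n),j)\Big],\qquad v_n\in\{0,1\},$$
where $\ell$ is the clipped cross-entropy. The regularizer drives $f$ toward one-hot predictions. For a one-hot $f$, the bracket equals a fixed negative number if $f$ predicts $\tilde y_n$, and it is positive otherwise. Among such classifiers, minimizing this value is therefore exactly the maximum-agreement sieve.

**Why does the usual analysis fail?** Consider a standard type of example, going back to Natarajan. The class contains the constant function $0$. For each finite $B\subseteq\mathcal X$, it also contains a function $h_B$ that outputs $0$ on $B$ and a label private to $h_B$ elsewhere. The Natarajan dimension is $1$.

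If all clean labels are $0$, some $h_B$ fits every clean example and is wrong at every other feature. Its training accuracy says nothing about its test accuracy. Yet the examples it fits are the right ones. Our analysis accordingly concerns consistent sets, and makes no claim about the classifiers that fit them.

## 3 Theoretical Guarantees of the Sieve

### 3.1 Bounding the Memorized Examples

**Theorem 1 (Main Theorem: Limits on Memorization).** *Let $\mathcal H$ have Natarajan dimension at most $d$, where $d\ge1$. Let $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every consistent set $A$ satisfies*
$$|A|-|A^*|+\frac{\gamma}{32}|A\triangle A^*|\;\le\; C\left[\frac{d\log(2+N\gamma^2/d)+\log(1/\delta)}{\gamma}+\sum_{n}(\gamma-\gamma_n)_+\right].\tag{1}$$

Thus a consistent set cannot be much larger than the clean set, and it must be smaller if it is far from the clean set. The theorem assumes nothing about the clean labels or the gaps.

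The proof, in Appendix B.1, has three ingredients. First, we condition on part of the noise, so that each example has a short list of possible labels. The sieve never sees these lists. Second, we use the lists to build predictors that fit more and more of a given consistent set, while carrying little information about the noise. Third, we show that such a predictor cannot fit many additional examples. The sets fitted by successive predictors are therefore close, which allows chaining.

### 3.2 Accuracy and Optimality

Let $k:=\min_{h\in\mathcal H}|\{n:h(x_n)\neq y_n\}|$ measure how far the clean labels are from the model.

**Theorem 2 (Accuracy of the Sieve).** *In the setting of Theorem 1, with probability at least $1-\delta$, every largest consistent set $\hat A$ satisfies*
$$|\hat A\triangle A^*|\le C\left[\frac{d\log(2+N\gamma^2/d)+\log(1/\delta)}{\gamma^2}+\frac{k+\sum_n(\gamma-\gamma_n)_+}{\gamma}\right].$$
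*For a consistent set whose size is within $\omega$ of the maximum, the same bound holds with $k+\omega$ in place of $k$.*

The sieve does not use $\gamma$, so the bound holds with the best choice of $\gamma$ for the instance. An example with gap in $[0,\gamma)$ adds $O(1)$ to the bound. An example with a negative gap, or one that the model cannot fit, adds $O(1/\gamma)$.

For the lower bounds, call an instance *$\gamma$-informative* if $k=0$ and $\gamma_n\ge\gamma$ for all $n$. Let $\mathfrak M_N(\mathcal H,\gamma)$ be the minimax expected number of mistakes over $\gamma$-informative instances with at most $N$ examples. Here the sieve may be randomized and may know $\gamma$.

**Theorem 3 (Optimality).** *Let $N,d\ge1$ and $\gamma\in(0,1/2]$.*

*(a) Every class of Natarajan dimension at least $d$ has $\mathfrak M_N(\mathcal H,\gamma)\ge c\min\{N,d/\gamma^2\}$.*

*(b) The supremum of $\mathfrak M_N(\mathcal H,\gamma)$ over classes of Natarajan dimension $d$ is, up to universal constant factors,*
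$$\min\Big\{N,\ \frac d{\gamma^2}\log\big(2+N\gamma^2/d\big)\Big\}.$$

Whether a particular class incurs the logarithm depends on its *star number* (Hanneke and Yang, 2015). This is the largest $s$ for which there are $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ such that, for $i,j\in[s]$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is at least the Natarajan dimension.

**Theorem 4 (Three Growth Rates).** *Fix $\gamma\in(0,1/2]$ and a class with $|\mathcal H|\ge2$. As $N\to\infty$,*
$$\mathfrak M_N(\mathcal H,\gamma)=\begin{cases}\Theta(1)&\text{if the star number is finite,}\\ \Theta(\log N)&\text{if the star number is infinite and the Natarajan dimension is finite,}\\ \Theta(N)&\text{if the Natarajan dimension is infinite.}\end{cases}$$
*The maximum-agreement sieve attains the stated order in each case.*

The sieve also estimates the noise rate and checks new annotations.

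**Corollary 1.** *Let $\mathcal H$ have Natarajan dimension at most $d$, where $d\ge 1$, and let the clean labels be given by a member of $\mathcal H$.*

*(a) If all $\gamma_n\ge0$, then with probability at least $1-\delta$,*
$$0\le \frac{|\hat A|-|A^*|}{N}\le C\sqrt{\frac{d+\log(1/\delta)}N}.$$

*(b) Suppose examples are i.i.d. and all gaps are at least $\gamma\in(0,1/2]$. From $N-1$ noisy examples, one can decide whether a fresh noisy example is clean, with error probability at most $Cd\log(2+N\gamma^2/d)/(\gamma^2N)$.*

### 3.3 Sieving, Correcting and Learning

We compare three properties of $\mathcal H$. Each is required to hold for every $\gamma\in(0,1/2]$, in expectation and uniformly over instances.

- $\mathcal H$ is **sievable** if some sieve makes $o(N)$ mistakes on $\gamma$-informative instances.
- $\mathcal H$ is **correctable** if some algorithm outputs a labeling that differs from the clean one in $o(N)$ places on those instances.
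- $\mathcal H$ is **sievable under coordinated noise** if some sieve makes $o(N)$ mistakes in the following model. The clean labels come from $\mathcal H$. Each example is marked independently with probability $(1-\gamma)/2$. An adversary sees the marked set and then chooses its labels, possibly leaving some unchanged.

We need two more dimensions. A *pseudo-cube* is a finite nonempty $V\subseteq\mathcal Y^m$ such that, for every $z\in V$ and $i\in[m]$, some member of $V$ differs from $z$ exactly at $i$. The *DS dimension* is the largest $m$ for which the restriction of $\mathcal H$ to some $m$ features contains a pseudo-cube. The *graph dimension* is the largest $m$ for which there are $x_1,\dots,x_m$ and functions $h_B\in\mathcal H$, for $B\subseteq[m]$, such that $h_B(x_i)\ne h_\emptyset(x_i)$ exactly when $i\in B$.

**Theorem 5 (Characterization).** *A class is*

*(a) sievable if and only if its Natarajan dimension is finite;*

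*(b) correctable if and only if its DS dimension is finite;*

*(c) sievable under coordinated noise if and only if its graph dimension is finite.*

Part (a) carries the main content. Parts (b) and (c) follow quickly from known results. They show that Theorem 2 extends neither to relabeling nor to arbitrarily dependent errors.

**Corollary 2 (Sieving without Learning).** *For every $d\ge1$ there is a class with the following properties.*

1. *The maximum-agreement sieve makes $O(d\log(2+N)/\gamma^2)$ expected mistakes on every $\gamma$-informative instance.*
2. *For every $N$ and every relabeling algorithm, there is a $\frac12$-informative instance with $N/4$ corrupted labels in expectation, of which the algorithm restores at most $2^{-d}N/4$ in expectation.*
3. *No learner can guarantee expected test accuracy above $2^{-d}$ over all realizable distributions from any fixed number of clean examples.*

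## 4 Conclusions

The Natarajan dimension does not characterize multi-class learning, but it does characterize the sample sieve. Keeping the largest consistent subset is optimal, with no noise rates and no dependence on the number of classes.

These results are statistical. Finding that subset can be computationally hard, and statistical query lower bounds apply already to halfspaces (Diakonikolas and Kane, 2022). We do not analyze the gradient dynamics of CORES². The qualitative separation in Corollary 2 requires unboundedly many labels, since otherwise the three dimensions are finite together (Ben-David et al., 1995). Identifying useful classes with efficient optimal sieves is a natural next step.

## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
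- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.
- S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- H. Cheng, Z. Zhu, X. Li, Y. Gong, X. Sun, Y. Liu. Learning with instance-dependent label noise: A sample sieve approach. ICLR, 2021.
- J. Cheng, T. Liu, K. Ramamohanarao, D. Tao. Learning with bounded instance- and label-dependent label noise. ICML, 2020.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.
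- B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. NeurIPS, 2018.
- S. Hanneke. Refined error bounds for several learning algorithms. JMLR, 2016.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
- D. Haussler, P. Long. A generalization of Sauer's lemma. JCTA, 1995.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
- X. Li, A. Han, J. Jiang, J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.
- B. Natarajan. On learning sets and functions. Machine Learning, 1989.
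- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

# Appendix

Appendix A discusses earlier work. Appendix B proves the theorems, starting with the main one. Appendix C proves the corollaries and extends the results to classifiers that abstain.

## A Related Works in Detail

*Multi-class learning.* Brukhim et al. (2022) proved that finite DS dimension characterizes learnability. They also constructed a class of Natarajan dimension $1$ and infinite DS dimension, which we use in Corollary 2. Cohen et al. (2025) showed that the Natarajan dimension governs the leading term of the agnostic sample complexity. Pabbaraju (2026) and Li et al. (2026) sharpened these bounds. The learners of Brukhim et al. and Cohen et al. first learn short lists of labels, at a cost governed by the DS dimension. Our lists come from the noise and appear only in the analysis, which is why that cost disappears.

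*Binary classification.* The rate in Theorem 3 and the use of sparse classes for its lower bound follow Massart and Nédélec (2006). Hanneke (2016) showed that a finite star number removes logarithmic factors from binary error bounds.

*Tools.* Alon et al. (2021) boosted one-inclusion predictors for partial concept classes. Hopkins et al. (2022) built covers by running a realizable learner on subsamples. Chaining with information terms is due to Audibert and Bousquet (2007) and Asadi et al. (2018). The left side of (1) is an offset process in the spirit of Liang et al. (2015).

The closest technical work is Zou (2026), which uses chaining to obtain the optimal agnostic sample complexity of binary partial classes. We claim no novelty for the two-label case of Corollary 1(a). Theorem 1 controls the distance to the clean set and holds for arbitrary label sets.

## B Proof for Theorems

### B.1 Proof for Theorem 1

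We use three classical facts.

- **(F1)** If $V\subseteq\{0,1\}^I$ has VC dimension at most $v$, with $I$ finite, there is a rule predicting each coordinate from the others that errs on at most $v$ coordinates of every $z\in V$ (Haussler et al., 1994).
- **(F2)** A subset of $[L]^v$ of Natarajan dimension at most $d$ has at most $\sum_{j\le d}\binom vj\binom L2^{j}$ elements (Haussler and Long, 1995).
- **(F3)** If $\mathbb E_Pe^\Phi\le1$, then $\mathbb E_Q\Phi\le \mathrm{KL}(Q\|P)$ (the Donsker–Varadhan inequality).

We first treat noise supported on lists $\Lambda_n\ni y_n$ of size at most $L$, where $L\ge2$. Put
$$b:=\lceil\log_2L\rceil,\qquad D:=8db^2.$$
A *labeled set* $S$ is a set of indices with a label $z_n\in\Lambda_n$ for each $n\in S$. It is *realizable* if some $h\in\mathcal H$ has $h(x_n)=z_n$ for all $n\in S$.

**Lemma 1.** *There is a map $G$ from labeled sets to $\prod_{n\in[N]}\Lambda_n$ such that every realizable $S$ satisfies*
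$$G(S)_n=z_n\ \text{ for all } n\in S,\qquad |\{n\in S:G(S\setminus\{n\})_n\ne z_n\}|\le D.$$

*Proof.* Encode the elements of each list by $b$ bits. For $I\subseteq[N]$, let $V_I$ be the set of realizable labelings of $I$. Let $V_{I,i}\subseteq\{0,1\}^I$ be its image under taking the $i$-th bit of every label.

Suppose $V_{I,i}$ shatters $v\ge d$ indices. By (F2), $2^v\le(evL^2/d)^d$. With $u=v/d$, this gives $u\le\log_2(eu)+2b\le u/2+2+2b$, so $u\le 8b$. Hence $V_{I,i}$ has VC dimension at most $8db$.

For $n\in S$, set $G(S)_n=z_n$. For $n\notin S$, take $I=S\cup\{n\}$, predict bit $i$ using the rule (F1) for $V_{I,i}$, and decode. Output $y_n$ if decoding fails. All leave-one-out predictions on a realizable $S$ use the same index set $I=S$. Each of the $b$ bits is therefore wrong at most $8db$ times. ∎

**Proposition 1.** *Let $\rho\in(0,1]$. Suppose each $p_n$ is supported on $\Lambda_n$, with $p_n(j)\le(1-\rho)p_n(y_n)$ for all $j\ne y_n$. Let $P=\bigotimes_np_n$, and let $Q$ be any law of the noisy labels with $\mathrm{KL}(Q\|P)\le\kappa$. Then*
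$$\mathbb E_Q\max_{A\text{ consistent}}\Big[|A|-|A^*|+\frac\rho{16}|A\triangle A^*|\Big]\le\frac{CJ}\rho,\qquad J:=\kappa+D\log\big(L(2+N\rho^2/D)\big).$$

*Proof.* Draw $\tilde y\sim Q$, and let $A=A(\tilde y)$ attain the maximum. Define
$$m:=\mathbb E|A\triangle A^*|,\qquad g:=\mathbb E(|A|-|A^*|),\qquad g_-:=\max\{-g,0\}.$$
We must bound $g+\rho m/16$. We may assume it is positive, so that
$$g_-\le\rho m/16.\tag{2}$$
Set
$$M:=m+2J/\rho^2,\qquad q:=D/M,\qquad \theta:=1/(2+N/M).$$
Since $J\ge D$, these satisfy
$$q,\theta\le\tfrac12,\qquad qm\le D,\qquad Nq\theta\le D,\qquad D\log(L/\theta)\le J.\tag{3}$$

Let $\lambda\in(0,1/32]$ be a parameter chosen at the end, and put $\mathcal R:=\lambda M+J/\lambda$. Let $\lambda_t:=\lambda2^{t/2}$, and let $\tau$ be the largest integer with $\lambda_\tau\le1/16$. Then $\tau\ge2$ and
$$\sum_{t=1}^\tau\lambda_t\le\frac14,\qquad 2^{-\tau}\le512\lambda^2,\qquad \tau^3\lesssim1/\lambda.\tag{4}$$

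**Step 1: predictors that fit most of $A$.** Let $B_1,\dots,B_\tau$ be independent random subsets of $[N]$, independent of $\tilde y$. Each contains each index independently with probability $q$. Let $B$ be their union.

We build $u_1,\dots,u_\tau\in\prod_n\Lambda_n$ in turn. For $n\in A$, let
$$w_t(n):=4^{|\{s<t\,:\,u_s(n)\ne\tilde y_n\}|},\qquad a_t(n):=\min\{1,\ q(w_t(n)-1)\}.$$
For $n\notin A$, let $a_t(n):=0$. Using fresh randomness, form a set $E_t$ containing each $n$ independently with probability $a_t(n)$. Let $S_t:=(A\cap B_t)\cup E_t$, labeled by $\tilde y$, and put $u_t:=G(S_t)$. The set $S_t$ is realizable because it lies in $A$.

Condition on $\tilde y$ and on the rounds before $t$. Each $n\in A$ belongs to $S_t$ independently, with probability $\pi_n=q+(1-q)a_t(n)$. Either $\pi_n=1$ or $\pi_n\ge qw_t(n)/2$. In both cases,
$$w_t(n)(1-\pi_n)\le2\pi_n/q.$$

Let $\varphi_n$ be the conditional probability that $G(S_t\setminus\{n\})_n\ne\tilde y_n$. This event is independent of whether $n\in S_t$. Lemma 1 therefore gives $\sum_{n\in A}\pi_n\varphi_n\le D$, and shows that $u_t(n)\ne\tilde y_n$ with probability $(1-\pi_n)\varphi_n$. It follows that
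$$\mathbb E\sum_{n\in A}w_t(n)\mathbf 1\{u_t(n)\ne\tilde y_n\}\le 2D/q=2M.$$
An error at $n$ increases its weight by $3w_t(n)$. Hence
$$\mathbb E\sum_{n\in A}(w_{t+1}(n)-1)\le6tM\qquad(0\le t\le\tau).\tag{5}$$

Define $f_0:=(y_n)_n$. For $t\ge1$, let $f_t(n):=y_n$ if $n\in B$. Otherwise let $f_t(n)$ be a most frequent value among $u_1(n),\dots,u_t(n)$, with ties broken by a fixed order. Put
$$A_t:=\{n:f_t(n)=\tilde y_n\},\qquad \varepsilon_t:=\mathbb E|A\setminus A_t|.$$
Note that $A_0=A^*$.

Let $t\ge1$ and $n\in A\setminus A_t$. If $n\notin B$, at least $t/2$ of the votes are wrong, so $w_{t+1}(n)-1\ge2^{t-1}$. If $n\in B$, then $n\in B\cap(A\setminus A^*)$, a set of expected size at most $\tau qm\le\tau D$. Together with (5) and $\varepsilon_0\le M$, this gives
$$\varepsilon_t\le12(t+1)2^{-t}M+\tau D\qquad(0\le t\le\tau).\tag{6}$$

**Step 2: the predictors carry little information.** Let the *message* $\sigma_t$ consist of the set $F_t:=B_t\cap(A\triangle A^*)$ and the labeled set $E_t$. Since $A\cap B_t=(A^*\cap B_t)\triangle F_t$, the predictors $f_0,\dots,f_t$ are functions of
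$$\Omega_t:=\big(B_1,\dots,B_\tau,\ (\tilde y_n)_{n\in B},\ \sigma_1,\dots,\sigma_t\big).$$
Extend these functions to all values of their arguments, keeping $f_0=(y_n)_n$, $f_s(n)\in\Lambda_n$, and $f_s(n)=y_n$ on $B$.

Let $Q_t$ be the joint law of $(B_1,\dots,B_\tau,\tilde y,\sigma_1,\dots,\sigma_t)$. Define a reference law $P_t$ as follows. The sets $B_s$ have the same law as before, and $\tilde y\sim P$ is independent of them. Given these, the messages are drawn independently and without using $\tilde y$:

- $F_s$ contains each element of $B_s$ independently with probability $\theta$.
- $E_s$ contains each $n\in[N]$ independently with probability $q\theta$, with a uniform label from $\Lambda_n$.

We bound $\mathrm{KL}(Q_t\|P_t)$ by the chain rule, using (3) and $-\log(1-u)\le2u$ for $0\le u\le1/2$. The sets $B_s$ contribute nothing, and $\tilde y$ contributes at most $\kappa$.

Under $Q_t$, the set $F_s$ is determined by the preceding variables. Its contribution is at most
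$$\mathbb E\big[|F_s|\log(1/\theta)+2\theta|B_s|\big]\le D\log(1/\theta)+2D\le3J.$$
Since $a_s(n)\le q4^s$, coordinate $n$ of $E_s$ contributes at most $a_s(n)\log(4^sL/\theta)+2q\theta$. By (5), $\mathbb E\sum_na_s(n)\le6sD$. So $E_s$ contributes at most
$$6sD\big(s\log4+\log(L/\theta)\big)+2D\le17s^2J.$$
Summing over $s\le t$ yields
$$\mathrm{KL}(Q_t\|P_t)\le I_t:=21t^3J.\tag{7}$$

Under $P_t$ and given $\Omega_t$, the predictors $f_0,\dots,f_t$ are fixed, and the labels outside $B$ are independent with laws $p_n$. We use this in both remaining steps.

**Step 3: chaining.** Define
$$r_t:=\mathbb E|A\triangle A_t|,\qquad \Gamma_t:=\mathbb E\sum_n\big(p_n(y_n)-p_n(f_t(n))\big),\qquad V_t:=\mathbb E(|A_t|-|A^*|)+\Gamma_t.$$
Here $\Gamma_t\ge0$ and $V_0=0$. The identity $|A\triangle A_t|=2|A\setminus A_t|+|A_t|-|A|$ becomes
$$r_t+\Gamma_t+g=2\varepsilon_t+V_t.\tag{8}$$

Fix $t\ge1$, and let
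$$\xi_n:=\mathbf 1\{n\in A_t\}-\mathbf 1\{n\in A_{t-1}\},\qquad \mu_n:=p_n(f_t(n))-p_n(f_{t-1}(n)).$$
Both vanish on $B$. Under $P_t$ and given $\Omega_t$, the other $\xi_n$ are independent with means $\mu_n$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the variable
$$\Phi:=\sum_n\big(\lambda_t(\xi_n-\mu_n)-\lambda_t^2\xi_n^2\big)$$
satisfies $\mathbb E_{P_t}e^\Phi\le1$. Also $\sum_n\xi_n^2=|A_t\triangle A_{t-1}|$. By (F3), (7) and the triangle inequality,
$$V_t-V_{t-1}\le\lambda_t(r_t+r_{t-1})+I_t/\lambda_t.\tag{9}$$

Let $V:=\max_{0\le t\le\tau}V_t\ge0$. By (8), $r_t\le2\varepsilon_t+V+g_-$. The right side of (9) is nonnegative, so summing and using (4) gives
$$V\le\sum_{t=1}^\tau\Big[2\lambda_t(\varepsilon_t+\varepsilon_{t-1})+\frac{I_t}{\lambda_t}\Big]+\frac{V+g_-}2.$$
By (4), (6) and (7), the sum is at most a constant times
$$\lambda M\sum_{t\ge1}t2^{-t/2}+\tau D+\frac J\lambda\sum_{t\ge1}t^32^{-t/2}\ \lesssim\ \mathcal R.$$
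Therefore $V\le C\mathcal R+g_-$. Moreover, (4) and (6) give $\varepsilon_\tau\lesssim\mathcal R$. Applying (8) at $t=\tau$, we obtain
$$r_\tau+\Gamma_\tau+g\le C\mathcal R+g_-.\tag{10}$$

**Step 4: using the gap.** Let
$$\nu_n:=\big(p_n(y_n)+p_n(f_\tau(n))\big)\mathbf 1\{f_\tau(n)\ne y_n\}.$$
Under $P_\tau$ and given $\Omega_\tau$, the events $n\in A_\tau\triangle A^*$ are independent with probabilities $\nu_n$. Thus $\Phi:=|A_\tau\triangle A^*|-2\sum_n\nu_n$ satisfies $\mathbb E_{P_\tau}e^\Phi\le1$.

The hypothesis on $p_n$ gives $\nu_n\le(2/\rho)\big(p_n(y_n)-p_n(f_\tau(n))\big)$. By (F3),
$$m\le r_\tau+\mathbb E|A_\tau\triangle A^*|\le r_\tau+4\Gamma_\tau/\rho+I_\tau.$$
Hence $\rho m/4\le r_\tau+\Gamma_\tau+I_\tau$. By (4), $I_\tau\lesssim J/\lambda$. Combining these with (10), we find a universal $C_1\ge4$ such that
$$g+\rho m/4\le C_1(\lambda M+J/\lambda)+g_-.$$

Choose $\lambda=\rho/(8C_1)$. Then $C_1\lambda M=\rho m/8+J/(4\rho)$. Using (2), we conclude that
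$$g+\rho m/16\le\big(\tfrac14+8C_1^2\big)J/\rho.\qquad∎$$

*Proof of Theorem 1.* Let $\Psi$ be the maximum of the left side of (1) over consistent sets, and put $H:=d\log(2+N\gamma^2/d)$.

**Case 1: all gaps are at least $\gamma$.** For $\ell\ge0$, define the level
$$\mathcal N_\ell:=\{n:2^{-\ell-1}<p_n(y_n)\le2^{-\ell}\},\qquad \rho_\ell:=2^{\ell-1}\gamma.$$
Since $p_n(y_n)\ge\gamma$, the levels partition $[N]$, and $\rho_\ell\le1/2$ for every nonempty level. For $n\in\mathcal N_\ell$, every wrong label has probability at most
$$c_n:=(1-\rho_\ell)p_n(y_n)>2^{-\ell-2}.$$

Partition the wrong labels in the support of $p_n$ into finitely many groups of mass at most $c_n$. This is possible by taking singletons and one tail of small mass. While two groups each have mass at most $c_n/2$, merge them. At most $2^{\ell+3}$ groups remain.

Generate $\tilde y_n$ in two stages, independently for each $n$. First draw one representative from each group, according to $p_n$ conditioned on that group. Then output $y_n$ with probability $p_n(y_n)$, and each representative with probability equal to the mass of its group. The result has law $p_n$.

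Condition on all representatives, and let $P$ be the resulting product law. On level $\ell$, Proposition 1 applies with $\rho=\rho_\ell$, $L=2^{\ell+4}$ and $D=8d(\ell+4)^2$. For these values,
$$D\log\big(L(2+N\rho_\ell^2/D)\big)\lesssim(\ell+1)^3H.$$
The restriction of a consistent set to a level is consistent, and $\gamma/32\le\rho_\ell/16$. So $\Psi$ is at most the sum over levels of the maxima in Proposition 1. Taking a marginal does not increase KL divergence. Hence every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfies
$$\mathbb E_Q\Psi\le C\sum_{\ell\ge0}\frac{\kappa+(\ell+1)^3H}{2^\ell\gamma}\le\frac{C_2(H+\kappa)}\gamma.$$

Let $u:=C_2(H+\log(1/\delta))/\gamma$. If $P(\Psi>u)>\delta$, then $Q=P(\cdot\mid\Psi>u)$ has divergence below $\log(1/\delta)$ and satisfies $\mathbb E_Q\Psi>u$. This is a contradiction. Averaging over the representatives proves (1) in this case.

**Case 2: arbitrary gaps.** Form a random set $R$, independent of $\tilde y$, by including each $n$ with $\gamma_n<\gamma$ independently with probability
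$$\frac{\gamma-\gamma_n}{1-\gamma_n}\le2(\gamma-\gamma_n).$$
Replace $\tilde y_n$ by $y_n$ on $R$. The new labels are independent and have gaps at least $\gamma$. Let $\Psi'$ be the corresponding maximum.

If $A$ is consistent for the old labels, then $A\setminus R$ is consistent for the new ones. The left side of (1) is a sum over indices. Each term is unchanged outside $R$ and changes by at most $2$ on $R$. Thus $\Psi\le\Psi'+2|R|$.

Since $\mathbb Ee^{|R|}\le e^{2\mathbb E|R|}$, with probability at least $1-\delta/2$ we have
$$|R|\le4\sum_n(\gamma-\gamma_n)_++\log(2/\delta).$$
Apply Case 1 to $\Psi'$ with failure probability $\delta/2$, and note that $\log 2\le H$. ∎

### B.2 Proof for Theorem 2

Removing at most $k$ indices from $A^*$ leaves a consistent set. Hence $|\hat A|-|A^*|\ge-k-\omega$. Substitute this into (1) and multiply by $32/\gamma$. ∎

### B.3 Proof for Theorem 3

In both constructions, each feature has two candidate labels, one of which is clean. The noisy label is the clean one with probability $(1+\gamma)/2$, and the other candidate otherwise. Deciding whether an example is clean is then equivalent to guessing its clean label. The KL divergence between the two possible laws of one noisy label is
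$$\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2.$$

**(a)** Take $d'=\min\{d,N\}$ shattered features, and repeat each $r=\min\{\lfloor N/d'\rfloor,\lfloor\gamma^{-2}\rfloor\}$ times. Choose the clean label of each feature uniformly from its two candidates, independently.

Any test between two equally likely laws at divergence at most $3$ errs with probability at least $e^{-3}/4$ (Tsybakov, 2009, Chapter 2). So the expected number of mistakes is at least $d're^{-3}/4\ge c\min\{N,d/\gamma^2\}$.

**(b)** The upper bound follows by integrating the tail bound of Theorem 2.

For the lower bound, first consider a star $x_1,\dots,x_s$, $h_0,\dots,h_s$ with $s\ge21$. The candidates at $x_i$ are $h_0(x_i)$ and $h_i(x_i)$. Repeat each feature $r=\lfloor(\log s)/(12\gamma^2)\rfloor\ge1$ times. This uses at most $s^2/\gamma^2$ examples.

Choose the target uniformly from $h_1,\dots,h_s$. Each resulting law has divergence at most $3r\gamma^2$ from the law under $h_0$. By Fano's inequality, any guess of the target is wrong with probability at least
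$$1-\frac{3r\gamma^2+\log2}{\log s}\ge\frac12.$$
Two targets differ on $2r$ examples, so a sieve making fewer than $r$ mistakes identifies the target. The expected number of mistakes is therefore at least
$$\frac r2\ge\frac{\log s}{48\gamma^2}.\tag{11}$$

Now take the binary functions on $\mathbb N$ with at most $d$ ones, a class of Natarajan dimension $d$. Let $s=\lfloor\sqrt{N\gamma^2/d}\rfloor$. If $s<21$, part (a) suffices. Otherwise run the construction independently on $d$ disjoint blocks of $s$ features, and add the bounds (11). ∎

### B.4 Proof for Theorem 4

The linear case and the lower bound $\Omega(1)$ follow from Theorem 3(a). The logarithmic case follows from Theorem 2 and from (11) with $s=\lfloor\gamma\sqrt N\rfloor$. It remains to prove the upper bound when the star number $s$ is finite.

Write $\mathrm{Dis}(h):=\{n:h(x_n)\ne y_n\}$. Let $U_m$ be the union of all such sets of size at most $m$. In a minimal subfamily covering $U_m$, each set has an index that belongs to no other. These indices form a star centered at the target, so $|U_m|\le sm$.

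The sets $\mathrm{Dis}(h)$ have VC dimension at most $s$, since a shattered set also yields a star. By Sauer's lemma, at most $(sm+1)^s$ of them lie in $U_m$.

Let $\hat h$ fit $\hat A$. By maximality, $\hat A$ is its entire agreement set, so
$$\mathrm{Dis}(\hat h)\cap A^*\subseteq\hat A\triangle A^*\subseteq\mathrm{Dis}(\hat h).$$
Consider the event $m/2<|\mathrm{Dis}(\hat h)|\le m$. On this event we have two bounds.

- Each example is clean with probability at least $\gamma$. A Chernoff bound and a union bound give $|\hat A\triangle A^*|\ge\gamma m/4$, except with probability $(sm+1)^se^{-\gamma m/16}$.
- The sets $\hat A$ and $A^*$ coincide outside $U_m$, so $|\hat A\cap U_m|\ge|A^*\cap U_m|$. Theorem 1, applied to the fixed set of examples $U_m$, gives $|\hat A\triangle A^*|\le Cs\log(2+sm)/\gamma^2$, except with probability $m^{-2}$.

These bounds contradict each other once $m\ge m_0(s,\gamma)$. For such $m$, the event therefore has probability at most $m^{-2}+(sm+1)^se^{-\gamma m/16}$. Multiplying by $m$ and summing over powers of two bounds $\mathbb E|\hat A\triangle A^*|$ independently of $N$. ∎

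### B.5 Proof for Theorem 5

**(a)** This follows from Theorems 2 and 3(a).

**(b)** Suppose the DS dimension is finite. By Brukhim et al. (2022, Theorem 1), the class is agnostically learnable. That is, for each $\epsilon>0$, some learner using $n_0(\epsilon)$ i.i.d. examples has error within $\epsilon$ of the best in $\mathcal H$, with probability at least $1-\epsilon$.

Give this learner $n_0$ examples drawn uniformly with replacement from the dataset. Unless an index repeats, which has probability at most $n_0^2/N$, they can be coupled with i.i.d. draws from the mixture of the $N$ example distributions. Under that mixture, the excess error of a predictor $f$ over the target is
$$\frac1N\sum_n\big(p_n(y_n)-p_n(f(x_n))\big)\ge\frac\gamma N|\{n:f(x_n)\ne y_n\}|.$$
Relabeling by the learner's output thus makes at most $N(\epsilon/\gamma+\epsilon)+n_0^2$ expected errors. Letting $\epsilon$ decrease slowly gives $o(N)$.

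Suppose instead that the DS dimension is infinite. Projections of pseudo-cubes are pseudo-cubes, so for every $N$ some restriction of $\mathcal H$ contains a pseudo-cube $V\subseteq\mathcal Y^N$. Draw the clean labeling uniformly from $V$. Independently with probability $1/4$, overwrite each label by a fixed label $j_0$. All gaps are at least $1/2$.

Given that label $n$ was overwritten, and given all other clean and noisy labels, $y_n$ is uniform on at least two values. Every algorithm therefore makes at least $N/8$ expected errors.

**(c)** Suppose the graph dimension $d_G$ is finite. By Sauer's lemma there are at most $(N+1)^{d_G}$ sets $\mathrm{Dis}(h)$. If $h$ fits at least as many noisy labels as the target, then at least half of $\mathrm{Dis}(h)$ is marked. For a fixed set, Hoeffding's inequality bounds this probability by $e^{-\gamma^2|\mathrm{Dis}(h)|/2}$. A union bound shows that the maximum-agreement sieve makes $O((d_G+1)\log(N+1)/\gamma^2)$ expected mistakes.

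Suppose the graph dimension is infinite. Take $N$ features and functions $h_B$ as in its definition. Let $B$ contain each index independently with probability $(1-\gamma)/2$, and consider two worlds.

- The target is $h_\emptyset$, the marked set is $B$, and the adversary writes the labels of $h_B$.
- The target is $h_B$, and the adversary changes nothing.

In both worlds the sieve sees the labels of $h_B$. The clean set is $[N]\setminus B$ in the first and $[N]$ in the second. The two expected numbers of mistakes thus add up to at least $\mathbb E|B|\ge N/4$. ∎

## C Other Justifications

### C.1 Proof for Corollary 1

**(a)** The lower bound holds because $A^*$ is consistent. For the upper bound, put $a=d+\log(1/\delta)$ and $\gamma=\sqrt{a/N}$. If $\gamma>1/2$, the claim is trivial. Otherwise $d\log(2+a/d)\le2a$, so (1) gives
$$|\hat A|-|A^*|\le C(3a/\gamma+N\gamma)=4C\sqrt{Na}.$$

**(b)** Run the sieve on all $N$ examples, choosing uniformly among the largest consistent sets. By exchangeability, it errs on the fresh example with probability $\mathbb E|\hat A\triangle A^*|/N$. Apply Theorem 2. ∎

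### C.2 Proof for Corollary 2

Brukhim et al. (2022, Theorem 2) give a class $\mathcal H_0$ of Natarajan dimension $1$ and infinite DS dimension. Let $\mathcal H$ consist of the maps $x\mapsto(h_1(x),\dots,h_d(x))$ with $h_i\in\mathcal H_0$. Add one unused label $j_0$ to the label set.

Given a set shattered by $\mathcal H$, assign each feature to a component in which its two labels differ. The features assigned to any one component are shattered by $\mathcal H_0$. So $\mathcal H$ has Natarajan dimension at most $d$, and Theorem 2 gives the first claim.

Take a pseudo-cube $V$ of $\mathcal H_0$ on $N$ features. Draw the $d$ components of the clean labeling independently and uniformly from $V$. Given all other clean labels, $y_n$ is uniform on at least $2^d$ values. Overwrite each label by $j_0$ independently with probability $1/4$. Each corrupted label is then restored with probability at most $2^{-d}$. Averaging over targets gives the second claim.

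Finally, use the same random target with the uniform distribution on the $N$ features. A learner with $n_0$ clean examples has expected accuracy at most $2^{-d}+n_0/N$. Letting $N\to\infty$ gives the third claim. ∎

### C.3 Classifiers That Abstain

Theorems 1 and 2 also apply to a model that predicts only when it is confident. Fix $\alpha\in(1/2,1)$. Let a network output label $j$ when it assigns $j$ probability at least $\alpha$, and abstain otherwise. The sieve then keeps a largest subset that some network fits confidently.

To apply the theorems, replace each network's abstentions by a label private to that network. A shattered set with two or more features cannot use a private label. So the Natarajan dimension is at most $\max\{1,d\}$, where $d$ is the largest size of a set shattered by confident predictions.

For example, consider a softmax layer with weights $\|W\|_F\le w$ on features of norm at most $1$. A confident label has logit margin at least $\mu=\log(\alpha/(1-\alpha))$. Suppose $x_1,\dots,x_d$ are confidently shattered with label pairs $(a_i,b_i)$. Then every sign vector $\sigma$ satisfies
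$$d\mu\le w\Big\|\sum_i\sigma_i(e_{a_i}-e_{b_i})x_i^\top\Big\|_F.$$
Averaging over $\sigma$ gives $d\mu\le w\sqrt{2d}$, so $d\le2w^2/\mu^2$. The resulting bound on the sieve's mistakes depends on neither the number of classes nor the feature dimension.
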